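\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\vecc}{\mathrm{vec}}
\newcommand{\vecp}{\mathrm{vecp}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Sym}{\mathcal{S}^d}
\newcommand{\PD}{\mathcal{S}_{++}^d}
\newcommand{\fh}{\hat f_{n,b}}

\title{Asymptotics of the Wishart kernel density estimator\\
for mixing time series by dominated convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

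\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Belzile, Genest, Ouimet and Richards on the
mean squared error of the Wishart kernel density estimator for dependent positive
definite matrices. After an affine change of variables, the kernel converges to a
Gaussian density under a fixed exponential envelope. The bias, the variance and the sum
of the covariances then each follow from one application of dominated convergence. No
estimate of the multivariate gamma function is needed, nor any fourth-moment inequality
for random matrices. The same estimates lead to complete proofs of the two companion
theorems, on uniform strong consistency and asymptotic normality, under weaker
hypotheses than the original ones.
\end{abstract}

\noindent\emph{Keywords:} Asymmetric kernel, density estimation, Laplace's method,
mean squared error, strong mixing, Wishart kernel.

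\noindent\emph{2020 MSC:} Primary: 62G07. Secondary: 60F05, 62G20, 62H12.

\section{Introduction}

Realized covariances in finance and diffusion tensors in medical imaging are data with
values in the cone $\PD$ of $d\times d$ positive definite matrices. When such data are
smoothed with a translation-invariant kernel, part of the kernel's mass falls outside
the cone, which biases the estimate near the boundary. The Wishart kernel density
estimator (KDE) of \citet{BGOR} avoids this by weighting the observations with a Wishart
density whose mode is the estimation point.

The main theorem of that paper is an expansion of the mean squared error (MSE) for
mixing observations. Its two other theorems, on uniform strong consistency and
asymptotic normality, build on that expansion. The purpose of this article is to prove
the MSE theorem more simply. The two other theorems are then proved as well.

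\subsection{Overview of the literature}

The Wishart KDE is a matrix analog of the gamma KDE of \citet{Chen}, which \citet{BR}
studied for time series using the methods of \citet[Chapter~2]{Bosq}. The proof of the
MSE theorem in \citet[Theorem~3.1]{BGOR} has four technical components:
\begin{enumerate}
\item[(a)] a bound on the supremum of the kernel, by matrix differentiation and
Stirling's inequality (their Lemma~5.1);
\item[(b)] the asymptotics of its $L^q$ norms, by a Stirling expansion of a ratio of
multivariate gamma functions (their Lemma~5.3);
\item[(c)] a truncation of the Taylor remainder, controlled by a fourth-moment
inequality in Hilbert space for integer degrees of freedom and then extended to real ones;
\item[(d)] a splitting of the covariance series at a lag that depends on the bandwidth.
\end{enumerate}

Two earlier works, both for independent observations, use the Gaussian limit of an
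asymmetric kernel and are the closest to the approach taken here. \citet{HJ} obtain the
bias and variance of several univariate estimators by substituting the limit for the
kernel. \citet{Ouimet} proves a precise local expansion of the Wishart density on its
bulk, in essentially the coordinates used below, and applies it to the variance of a
mean-centered Wishart KDE.

\subsection{Proposed approach}

A precise expansion turns out to be unnecessary. Pointwise convergence and a crude
envelope, valid on the whole space, are enough, and both can be read off one scalar
identity (Lemma~\ref{lem:kernel}). That lemma replaces (a), (b) and (c), and a geometric
mean replaces (d). Beyond calculus, the proof of the MSE theorem uses only the mean and
covariance of the Wishart law and the covariance inequality for bounded mixing
variables, all of which the original proof also uses.

The devices involved are classical. The lemma is an instance of Laplace's method, in the
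dominated convergence form familiar from short proofs of Stirling's formula
\citep{Patin}. The variance computation is modeled on \citet{Parzen}. The two covariance
bounds are those of \citet{Bosq} and \citet{BGOR}, and interpolating between such bounds
is standard. As in \citet{BGOR}, the companion theorems rest on a covering argument and
on Bernstein's blocks. The blocks are decoupled by the inequality of \citet{VR}, which
\citet{DKO} used in the same way for the Dirichlet kernel.

\subsection{Outline of the present article}

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} states the three
theorems. They are proved in Section~\ref{sec:proofs}, apart from the one lemma, which
is in Section~\ref{sec:lemma}. The entire proof of the MSE theorem consists of
Sections~\ref{sec:proof.mse} and~\ref{sec:lemma}. Section~\ref{sec:future} mentions two
questions.

\section{Definitions and notation}\label{sec:def}

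Write $r=d(d+1)/2$ for the dimension of the space $\Sym$ of real symmetric $d\times d$
matrices. This space carries the Frobenius norm $\|\cdot\|$ and the measure
$\mathrm{d}X=\prod_{i\le j}\mathrm{d}X_{ij}$. The determinant is $|X|$, and
$\etr(X)=e^{\tr(X)}$. The vectors $\vecc(X)$ and $\vecp(X)$ list, column by column, all
the entries of $X$ and those with $i\le j$, respectively. The gradient $\nabla$ and the
vectorized Hessian $\nabla^{\otimes2}$ refer to the coordinates $\vecp(X)$. Densities on
$\PD$ are extended by zero to $\Sym$.

For $b>0$ and $S\in\PD$, let $K_{b,S}$ be the Wishart density with $\nu=1/b+d+1$ degrees
of freedom and scale matrix $bS$. In other words, it is the probability density such that
\begin{equation}\label{eq:kernel}
K_{b,S}(X)\propto |S|^{-\nu/2}\,\{|X|\,\etr(-S^{-1}X)\}^{1/(2b)},\qquad X\in\PD,
\end{equation}
where the omitted factor depends only on $b$ and $d$. If $\mathfrak W$ has this density,
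then \citep[Chapter~3]{GN}
\begin{equation}\label{eq:moments}
\EE(\mathfrak W)=\nu bS,\qquad
\Var\{\vecp(\mathfrak W)\}=2\nu b^2B_d^\top S^{\otimes2}B_d,
\end{equation}
where $S^{\otimes 2}=S\otimes S$ and $B_d$ has columns
$(e_i\otimes e_j+e_j\otimes e_i)/2$, $i\le j$. Set
\[
T_{b,S}(U)=S+\sqrt b\,S^{1/2}US^{1/2},\qquad M=M_{b,S}=b^{-r/2}|S|^{-(d+1)/2}.
\]

The observations $\X_1,\X_2,\ldots$ share a density $f$ on $\PD$, and the Wishart KDE is
\[
\fh(S)=\frac1n\sum_{t=1}^nK_{b,S}(\X_t).
\]
Joint densities are denoted by $f_{s,t}$ and $f_{t_1,t_2,t_3,t_4}$, and
$g_{s,t}(X,X')=f_{s,t}(X,X')-f(X)f(X')$. For two $\sigma$-fields, let
$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}
|\PP(A\cap B)-\PP(A)\PP(B)|$, and put
\[
\alpha^{(2)}(k)=\sup_t\alpha\{\sigma(\X_t),\sigma(\X_{t+k})\},\qquad
\alpha(k)=\sup_t\alpha\{\sigma(\X_s,s\le t),\sigma(\X_s,s\ge t+k)\}.
\]
If $Y$ and $Z$ are real, and measurable with respect to $\mathcal A$ and $\mathcal B$
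respectively, then \citep[Theorem~A.5 and Corollary~A.2]{HH}
\begin{align}
|\Cov(Y,Z)|&\le4\,\alpha(\mathcal A,\mathcal B)\,\|Y\|_\infty\|Z\|_\infty,
\label{eq:bill}\\
|\Cov(Y,Z)|&\le8\,\alpha(\mathcal A,\mathcal B)^{1/2}\,\|Y\|_4\|Z\|_4.\label{eq:dav}
\end{align}
Let $\zeta_1,\ldots,\zeta_N$ be bounded complex functions of successive blocks of
observations that are at least $\ell$ time units apart. Induction on $N$, with
\eqref{eq:bill} applied to real and imaginary parts, gives the inequality of \citet{VR}:
\begin{equation}\label{eq:VR}
\Big|\EE\prod_{j=1}^N\zeta_j-\prod_{j=1}^N\EE\zeta_j\Big|
\le16N\alpha(\ell)\prod_{j=1}^N\|\zeta_j\|_\infty .
\end{equation}

Both $u\ll v$ and $u=O(v)$ mean that $|u|\le Cv$ for all small $b$ or large $n$. The
constant $C$ may depend on $d$, $f$ and the constants in the hypotheses. It does not
depend on $S$, except in Section~\ref{sec:proof.clt}. Convergence in law is written
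$\rightsquigarrow$.

\section{Main results}\label{sec:main}

The smoothness hypothesis of \citet{BGOR} is in force throughout:
\begin{enumerate}
\item[(A)] All partial derivatives of $f$ of orders $0$, $1$ and $2$ exist on $\PD$,
where they are bounded and uniformly continuous.
\end{enumerate}
The leading terms of the bias and the variance involve the functions
\[
g(S)=(d+1)\nabla f(S)^\top\vecp(S)
+\nabla^{\otimes2}f(S)^\top\vecc(B_d^\top S^{\otimes2}B_d),\qquad
\psi(S)=\frac{|S|^{-(d+1)/2}}{2^{r+d/2}\pi^{r/2}}.
\]

The first statement contains Theorem~3.1 of \citet{BGOR}.

\begin{theorem}[Mean squared error]\label{thm:mse}
Let $p\in(2,\infty)$ and $\theta=(p-2)/(2p-2)$. In addition to {\rm(A)}, assume that
\begin{equation}\label{eq:dep}
\sup_{s\ne t}\|g_{s,t}\|_p<\infty,\qquad\sum_{k\ge1}\alpha^{(2)}(k)^\theta<\infty.
\end{equation}
The second condition holds whenever $\alpha^{(2)}(k)\le Ck^{-\beta}$ with
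$\beta>2(p-1)/(p-2)$. For each $S\in\PD$, as $n\to\infty$ and $b=b(n)\to0$,
\[
\EE[\{\fh(S)-f(S)\}^2]
=n^{-1}b^{-r/2}\psi(S)f(S)+b^2g^2(S)+o_S(n^{-1}b^{-r/2})+o_S(b^2).
\]
When $f(S)g^2(S)>0$, the sum of the two leading terms is smallest at
\[
b_n^\star(S)=n^{-2/(r+4)}\Big\{\frac r4\,\frac{\psi(S)f(S)}{g^2(S)}\Big\}^{2/(r+4)},
\]
and the MSE at that bandwidth is
\[
n^{-4/(r+4)}\Big[\frac{1+r/4}{(r/4)^{r/(r+4)}}\,
\{\psi(S)f(S)\}^{4/(r+4)}\{g^2(S)\}^{r/(r+4)}+o_S(1)\Big].
\]
\end{theorem}

\begin{remark}[Bias near the boundary]
Inequality \eqref{eq:bias} below shows that the bias is $b\,g(S)+o(b\|S\|^2)$ uniformly
on bounded subsets of $\PD$, including those that come arbitrarily close to the boundary.
\end{remark}

The second statement contains Theorem~3.4 of \citet{BGOR}, which gives
\eqref{eq:unif.old} under two further assumptions: strict stationarity and a tail
condition on the largest eigenvalue of the observations. Let $\PD(\delta)$ be the set of
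symmetric matrices with all eigenvalues in $[\delta,1/\delta]$.

\begin{theorem}[Uniform strong consistency]\label{thm:unif}
Assume {\rm(A)}, that $\sup_{s\ne t}\|g_{s,t}\|_p<\infty$ for some $p\in(2,\infty)$, and
that $\alpha(k)\le C\rho^k$ for some $\rho\in[0,1)$. Let
$1\le\delta_n^{-1}\ll(\log n)^{(1+\gamma)/2}$, $b=b(n)\to0$ and
$b^{-r/2}\ll n^{1-\eta}$, for some $\gamma,\eta>0$. Then, almost surely,
\begin{equation}\label{eq:unif}
\sup_{S\in\PD(\delta_n)}|\fh(S)-f(S)|
\ll\delta_n^{-r/2}\Big(\frac{\log n}{nb^{r/2}}\Big)^{1/2}+b\,\delta_n^{-2}.
\end{equation}
For $b\asymp n^{-2/(r+4)}$, it follows that, almost surely,
\begin{equation}\label{eq:unif.old}
\sup_{S\in\PD(\delta_n)}|\fh(S)-f(S)|
\ll\delta_n^{-r}(\log n)^{(1+\gamma)/2}n^{-2/(r+4)}.
\end{equation}
\end{theorem}

\begin{remark}
\citet[Remark~3.6]{BGOR} ask about a logarithmic correction to the bandwidth. On a fixed
compact set, \eqref{eq:unif} with $b\asymp(n^{-1}\log n)^{2/(r+4)}$ gives the rate
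$(n^{-1}\log n)^{2/(r+4)}$, which is the usual one for classical KDEs in dimension $r$.
\end{remark}

The third statement contains Theorem~3.7 of \citet{BGOR}. The condition there is
$\beta>(3r+14)/(6r+8)$, which is stronger than the one below because $3r+14>16$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume {\rm(A)}. Let $(\X_t)$ be strictly stationary, with
\[
\sup_{s<t}\|g_{s,t}\|_\infty<\infty,\qquad
\sup_{t_1<t_2<t_3<t_4}\|f_{t_1,t_2,t_3,t_4}\|_\infty<\infty,
\]
and $\alpha(k)\le Ck^{-\beta}$ for some $\beta>8/(3r+4)$. If $f(S)>0$ and
$b=n^{-2/(r+4)}$, then
\[
n^{1/2}b^{r/4}\,\frac{\fh(S)-f(S)-b\,g(S)}{\sqrt{\psi(S)f(S)}}
\rightsquigarrow\mathcal N(0,1).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:mse}}\label{sec:proof.mse}

Write $K=K_{b,S}$ and $T=T_{b,S}$. By Lemma~\ref{lem:kernel}, the map $T$ has Jacobian
$1/M$, and
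\begin{equation}\label{eq:standard}
K\{T(U)\}=M\varphi_b(U),\qquad \varphi_b(U)\ll e^{-\|U\|/4},\qquad
\lim_{b\to0}\varphi_b(U)=\varphi_0(U)\equiv\frac{e^{-\|U\|^2/4}}{2^{d/2}(2\pi)^{r/2}}.
\end{equation}

\emph{Bias.} Let $\mathfrak U$ have density $\varphi_b$. Then
$\mathfrak W=T(\mathfrak U)$ has density $K$, so $\EE\fh(S)=\EE f(\mathfrak W)$. By
\eqref{eq:moments}, the vector $\Delta=\vecp(\mathfrak W-S)$ satisfies
\[
\EE(\Delta)=b(d+1)\vecp(S),\qquad
\EE(\Delta\Delta^\top)=2bB_d^\top S^{\otimes2}B_d+O(b^2\|S\|^2).
\]
Hence the quadratic Taylor polynomial of $f$ at $S$, evaluated at $\mathfrak W$, has
mean $f(S)+b\,g(S)+O(b^2\|S\|^2)$. As the cone is convex, the Taylor remainder is at
most $\|\mathfrak W-S\|^2\,\omega(\|\mathfrak W-S\|)$ in absolute value, where $\omega$
is the modulus of continuity of $\nabla^{\otimes2}f$. Since
$\|\mathfrak W-S\|\le\sqrt b\,\|S\|\|\mathfrak U\|$, one gets
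\begin{equation}\label{eq:bias}
|\EE\fh(S)-f(S)-b\,g(S)|\ll b\|S\|^2
\Big\{b+\int_{\Sym}\omega(\sqrt b\,\|S\|\|U\|)\,\|U\|^2e^{-\|U\|/4}\rd U\Big\}.
\end{equation}
By (A), $\omega$ is bounded and $\omega(0+)=0$. Dominated convergence shows that the
right-hand side is $o_S(b)$.

\emph{Variance.} One has $0\le\EE K(\X_t)\le\|f\|_\infty$, and $M\to\infty$ as $b\to0$.
The substitution $X=T(U)$ and dominated convergence therefore give
\begin{equation}\label{eq:var}
\frac{\Var\{K(\X_t)\}}M
=\int_{\Sym}\varphi_b^2(U)f\{T(U)\}\rd U-\frac{\{\EE K(\X_t)\}^2}M
\longrightarrow\sigma^2\equiv f(S)\int_{\Sym}\varphi_0^2(U)\rd U.
\end{equation}
By scaling, the last integral is $2^{-r/2}\varphi_0(0)$, so
$M\sigma^2=b^{-r/2}\psi(S)f(S)$.

\emph{Covariances.} Let $1/p+1/q=1$. Because $K$ is a probability density,
$\int K^q\le\|K\|_\infty^{q-1}$, and $\|K\|_\infty\ll M$ by \eqref{eq:standard}.
H\"older's inequality thus bounds the absolute covariance of $K(\X_t)$ and $K(\X_{t+k})$
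by $\|g_{t,t+k}\|_p\|K\|_q^2\ll M^{2/p}$. Together with \eqref{eq:bill}, this yields
\begin{equation}\label{eq:cov}
c_k\equiv\sup_t\frac{|\Cov\{K(\X_t),K(\X_{t+k})\}|}M
\ll\min\{M^{2/p-1},\,M\alpha^{(2)}(k)\}\le\alpha^{(2)}(k)^\theta.
\end{equation}
The last step is $\min(x,y)\le x^{1-\theta}y^\theta$, in which the powers of $M$ cancel.
Each $c_k$ tends to $0$ because $p>2$, and the bound is summable by \eqref{eq:dep}. By
dominated convergence, $\sum_kc_k\to0$.

\emph{Conclusion.} The quantity $n\Var\{\fh(S)\}/M$ differs from the left-hand side of
\eqref{eq:var} by at most $2\sum_kc_k$, so it tends to $\sigma^2$. Adding the squared
bias to the variance proves the expansion. Finally, let $A=\psi(S)f(S)/n$. If
$Ag^2(S)>0$, the function $b\mapsto Ab^{-r/2}+g^2(S)b^2$ is minimal when
$b^{(r+4)/2}=rA/\{4g^2(S)\}$, and it then equals $(1+r/4)Ab^{-r/2}$. This gives the last
two claims. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

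All the bounds in this proof are uniform over $S\in\PD(\delta_n)$. On this set, the bias
is $O(b\,\delta_n^{-2})$ by \eqref{eq:bias} and (A), and
\[
M_{b,S}\le M_n\equiv b^{-r/2}\delta_n^{-r}\ll n^{1-\eta/2}.
\]
To obtain \eqref{eq:unif}, it remains to show that
$\sup_S|\fh(S)-\EE\fh(S)|\ll(n^{-1}M_n\log n)^{1/2}$ almost surely.

\emph{Discretization.} For $X\in\PD$, put $Y=S^{-1/2}XS^{-1/2}$. Since
$|Y|\,\etr(I_d-Y)\le1$, one has, for $b\le1/2$,
\[
K_{b,S}(X)=K_{b,S}(S)\{|Y|\,\etr(I_d-Y)\}^{1/(2b)}\ll M_n|Y|\,\etr(-Y).
\]
By \eqref{eq:kernel}, the derivative of $S\mapsto\log K_{b,S}(X)$ in a direction
$H\in\Sym$ is
\[
\tfrac12\tr\{(Y/b-\nu I_d)S^{-1/2}HS^{-1/2}\}\ll b^{-1}\delta_n^{-1}\{1+\tr(Y)\}\|H\|.
\]
The function $\{1+\tr(Y)\}|Y|\,\etr(-Y)$ is bounded on the cone. Hence
$S\mapsto K_{b,S}(X)$ is Lipschitz on the convex set $\PD(\delta_n)$, with a constant
$O(M_nb^{-1}\delta_n^{-1})=O(n^3)$ that does not depend on $X$. At a negligible cost
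$O(1/n)$, the supremum can thus be restricted to an $n^{-4}$-net of $O(n^{5r})$ points.

\emph{Deviation at one point.} Let $m=\lceil\log n\rceil$, and cut $\{1,\ldots,n\}$ into
consecutive blocks of length $m^3$, the last one possibly shorter. Let $V_1,V_2,\ldots$
be the centered sums of the $K_{b,S}(\X_t)$ over the odd-numbered blocks. The
even-numbered blocks are treated identically. Put $V=\sum_jV_j$, and let $V_*$ be the sum
of independent copies of the $V_j$.

The first integral in \eqref{eq:var} and the series $\sum_kc_k$ are bounded uniformly in
$S$, by \eqref{eq:standard} and \eqref{eq:cov}. Hence $\sum_j\Var(V_j)\ll nM_n$. With
$a=\{m/(nM_n)\}^{1/2}$, one also has $a\|V_j\|_\infty\ll am^3M_n\to0$. The inequality
$e^x\le1+x+x^2$ for $|x|\le1$ then gives $\EE\cosh(aV_*)\le e^{O(m)}$, so that, for some
constant $C_0\ge1$,
\[
\EE(V_*^{2m})\le(2m)!\,a^{-2m}\,\EE\cosh(aV_*)\le(C_0mnM_n)^m.
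\]
Now expand $V^{2m}$ and apply \eqref{eq:VR} to each monomial, which involves at most
$2m$ distinct blocks. As $\sum_j\|V_j\|_\infty\le n^2\le e^{2m}$ for large $n$,
\[
|\EE(V^{2m})-\EE(V_*^{2m})|\le32m\,C\rho^{m^3}e^{4m^2}\to0.
\]
Markov's inequality yields $\PP(V^2>e^{5r+2}C_0mnM_n)\le2n^{-5r-2}$ for large $n$. A
union bound over the net and the Borel--Cantelli lemma prove \eqref{eq:unif}. The bound
\eqref{eq:unif.old} follows because
$\delta_n^{-2}\ll\delta_n^{-r}(\log n)^{(1+\gamma)/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proof.clt}

The mixing coefficients need not be summable here, so \eqref{eq:cov} does not control the
variance of a long block. The remedy is to apply the covariance inequality to sums of
nearly $M$ consecutive terms rather than to single terms.

Since $8/(3r+4)<2$, one may assume that $\beta<2$. Put $L=(n/M)^{1/3}$ and
$\e=1/\log n$. Then $M\asymp n^{r/(r+4)}$, $L^2\asymp n^{8/(3r+12)}$ and
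$ML\asymp n^{(3r+4)/(3r+12)}$. The hypothesis on $\beta$ therefore says that
\[
\tau\equiv L^2(ML)^{-\beta}
\]
decays like a negative power of $n$. Let $\xi_t=K_{b,S}(\X_t)/M$, which lies in a fixed
interval $[0,c]$ by \eqref{eq:standard}. For an interval $I$ of $m$ integers, write
$\xi(I)=\sum_{t\in I}\xi_t$.

\emph{Fourth moment of a block.} Removing at most three terms from $\xi(I)$ leaves at
least $\{\xi(I)-3c\}_+$. Summing over one index at a time, one finds
\[
\{\xi(I)-3c\}_+^4\le
\sum_{t_1,\ldots,t_4\in I\text{ distinct}}\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}.
\]
Each product has mean $O(M^{-4})$, because the four-variate densities are uniformly
bounded. Hence
\begin{equation}\label{eq:fourth}
\|\xi(I)\|_4\ll1+m/M.
\end{equation}

\emph{Variance of a block.} The claim is that, uniformly for $m\le ML$,
\begin{equation}\label{eq:block}
\Var\{\xi(I)\}=\{\sigma^2+o(1)\}\,m/M.
\end{equation}
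By \eqref{eq:var}, the diagonal terms contribute this amount. Cut $I$ into cells of
length $\ell=\lceil\e M\rceil$, the last one possibly shorter. At most $3m\ell$ pairs
$s\ne t$ lie in equal or adjacent cells. Each has
$|\Cov(\xi_s,\xi_t)|\le\|g_{s,t}\|_\infty M^{-2}$, so they contribute $O(\e m/M)$. By
\eqref{eq:dav} and \eqref{eq:fourth}, the sums over two cells with $j\ge1$ cells between
them have covariance $O\{(j\ell)^{-\beta/2}\}$. Up to a constant, the remaining pairs
thus contribute at most
\[
\frac m\ell\sum_{1\le j\le m/\ell}(j\ell)^{-\beta/2}
\ll\frac{m^{2-\beta/2}}{\ell^2}\le\frac mM\,\frac{\sqrt\tau}{\e^2}=o(m/M).
\]
This proves \eqref{eq:block}.

\emph{Big and small blocks.} Let $u=\lceil\e ML\rceil$, $v=\lceil\e^2ML\rceil$ and
$N=\lfloor n/(u+v)\rfloor\sim L^2/\e$. Cut $\{1,\ldots,n\}$ into $N$ big blocks of length
$u$, alternating with $N$ small blocks of length $v$, and a remainder of length less than
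$u+v$. By \eqref{eq:VR}, replacing the big-block sums by independent copies changes the
characteristic function of their total by at most
\[
16N\alpha(v)\ll\e^{-1-2\beta}\tau\to0,
\]
uniformly in its argument. The same holds for the total of the small-block sums.

By \eqref{eq:block}, the independent small-block sums have total variance
$O(Nv/M)=O(\e L^3)$, and the remainder has variance $O(L)$. After centering and division
by $L^{3/2}$, the original small blocks and the remainder therefore tend to $0$ in law,
hence in probability. The independent big-block sums have total variance asymptotic to
$\sigma^2Nu/M\sim\sigma^2L^3$. By \eqref{eq:fourth}, their fourth central moments add up
to $O\{N(\e L)^4\}=O(\e^3L^6)$. Lyapunov's theorem and Slutsky's lemma now give
\[
\frac{L^{3/2}}\sigma\{\fh(S)-\EE\fh(S)\}
=\frac1{\sigma L^{3/2}}\sum_{t=1}^n(\xi_t-\EE\xi_t)\rightsquigarrow\mathcal N(0,1).
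\]
To finish, note that $\sigma^2/L^3=n^{-1}b^{-r/2}\psi(S)f(S)$, and that
$\EE\fh(S)-f(S)-b\,g(S)=o(b)=o(L^{-3/2})$ by \eqref{eq:bias}. \qed

\section{Technical lemma}\label{sec:lemma}

The lemma below establishes \eqref{eq:standard}. Its proof never uses the value of the
normalizing constant of the Wishart density.

\begin{lemma}\label{lem:kernel}
The map $T_{b,S}$ has Jacobian $1/M_{b,S}$, and the probability density
$\varphi_b=(K_{b,S}\circ T_{b,S})/M_{b,S}$ on $\Sym$ does not depend on $S$. As $b\to0$,
it converges pointwise to
\[
\varphi_0(U)=2^{-d/2}(2\pi)^{-r/2}e^{-\|U\|^2/4}.
\]
Moreover, there are constants $b_d,C_d>0$, depending only on $d$, such that
$\varphi_b(U)\le C_d\,e^{-\|U\|/4}$ for all $U\in\Sym$ and $b\le b_d$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kernel}]
Orthogonal conjugations are isometries of $\Sym$, so the Jacobian may be computed for
diagonal $S$. It is then $\prod_{i\le j}(bS_{ii}S_{jj})^{1/2}=1/M_{b,S}$.

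Let $x_1,\ldots,x_d$ be the eigenvalues of $U$. Substituting
$X=S^{1/2}(I_d+\sqrt b\,U)S^{1/2}$ in \eqref{eq:kernel} shows that $\varphi_b$ is
proportional to
\[
w_b(U)=\prod_{i=1}^dh_b(x_i),\qquad
h_b(x)=\big\{(1+\sqrt b\,x)_+\,e^{-\sqrt b\,x}\big\}^{1/(2b)}.
\]
Hence $\varphi_b=w_b/\int w_b$, which is free of $S$. When $1+\sqrt b\,x>0$, the identity
$y-\log(1+y)=y^2\int_0^1s(1+sy)^{-1}\rd s$ gives
\[
h_b(x)=\exp\Big(-\frac{x^2}2\int_0^1\frac{s\rd s}{1+s\sqrt b\,x}\Big).
\]
The integral tends to $1/2$ as $b\to0$, and it is at least $1/\{2(1+|x|)\}$ for $b\le1$.
Since $x^2/(1+|x|)\ge|x|-1$, it follows that, for every real $x$,
\[
h_b(x)\to e^{-x^2/4},\qquad h_b(x)\le e^{(1-|x|)/4}.
\]
Thus $w_b(U)\to e^{-\|U\|^2/4}$ and $w_b(U)\le e^{(d-\|U\|)/4}$. By dominated
convergence, and because $\|U\|^2=\sum_iU_{ii}^2+2\sum_{i<j}U_{ij}^2$,
\[
\int_{\Sym}w_b(U)\rd U\longrightarrow(4\pi)^{d/2}(2\pi)^{(r-d)/2}=2^{d/2}(2\pi)^{r/2}.
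\]
Dividing $w_b$ by its integral gives both the limit and the envelope.
\end{proof}

\section{Future directions}\label{sec:future}

First, the threshold $8/(3r+4)$ enters the proof of Theorem~\ref{thm:clt} twice, in the
variance of a block and in the decoupling of the blocks. Whether it is sharp is not
settled here.

Second, the Lipschitz bound in the proof of Theorem~\ref{thm:unif} requires nothing of
the tails of the observations. One may ask how fast $\delta_n$ can tend to $0$ before
uniform consistency on $\PD(\delta_n)$ fails.

\begin{thebibliography}{99}

\bibitem[Belzile et~al.(2025)]{BGOR}
L.~Belzile, C.~Genest, F.~Ouimet and D.~Richards (2025). Wishart kernel density
estimation for strongly mixing time series on the cone of positive definite matrices.
arXiv:2512.08232. Statement numbers and comparisons refer to the version with this title;
a later, retitled revision also treats an inverse Wishart estimator.

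\bibitem[Bosq(1998)]{Bosq}
D.~Bosq (1998). \emph{Nonparametric Statistics for Stochastic Processes}, 2nd ed.
Springer, New York.

\bibitem[Bouezmarni and Rombouts(2010)]{BR}
T.~Bouezmarni and J.~V.~K. Rombouts (2010). Nonparametric density estimation for positive
time series. \emph{Comput. Statist. Data Anal.} 54, 245--261.

\bibitem[Chen(2000)]{Chen}
S.~X. Chen (2000). Probability density function estimation using gamma kernels.
\emph{Ann. Inst. Statist. Math.} 52, 471--480.

\bibitem[Daayeb et~al.(2025)]{DKO}
H.~Daayeb, S.~Khardani and F.~Ouimet (2025). Dirichlet kernel density estimation for
strongly mixing sequences on the simplex. arXiv:2506.08816.

\bibitem[Gupta and Nagar(2000)]{GN}
A.~K. Gupta and D.~K. Nagar (2000). \emph{Matrix Variate Distributions}.
Chapman \& Hall/CRC, Boca Raton.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}.
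Academic Press, New York.

\bibitem[Hoffmann and Jones(2015)]{HJ}
T.~Hoffmann and N.~S. Jones (2015). Unified treatment of the asymptotics of asymmetric
kernel density estimators. arXiv:1512.03188.

\bibitem[Ouimet(2022)]{Ouimet}
F.~Ouimet (2022). A symmetric matrix-variate normal local approximation for the Wishart
distribution and some applications. \emph{J. Multivariate Anal.} 189, 104923.
arXiv:2104.04882.

\bibitem[Parzen(1962)]{Parzen}
E.~Parzen (1962). On estimation of a probability density function and mode.
\emph{Ann. Math. Statist.} 33, 1065--1076.

\bibitem[Patin(1989)]{Patin}
J.~M. Patin (1989). A very short proof of Stirling's formula.
\emph{Amer. Math. Monthly} 96, 41--42.

\bibitem[Volkonskii and Rozanov(1959)]{VR}
V.~A. Volkonskii and Yu.~A. Rozanov (1959). Some limit theorems for random functions.~I.
\emph{Theory Probab. Appl.} 4, 178--197.

\end{thebibliography}
\end{document}
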